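# A Short Proof of Proto-Differentiability for Partial Subgradient Mappings with a Piecewise-C² Outer Function

Claude

*Autonomous unpublished manuscript*

Poliquin and Rockafellar gave a projection formula for the proto-derivatives of the partial subgradient mapping of $f=g\circ F$. In their theorem $F$ is $C^2$, $g$ is convex and piecewise-$C^2$ with a domain described by regular $C^2$ constraints, a partial constraint qualification holds, and $\partial f$ is assumed proto-differentiable at the reference point. We give a short proof, in which their induction on multipliers is replaced by the closedness of a polyhedral cone. We also show that the assumption on $\partial f$ follows from the other hypotheses, at the reference point and at all points near it.

*Keywords:* Variational analysis, partial subgradient mappings, proto-derivatives, amenable functions, piecewise-$C^2$ functions, Lagrange multipliers

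*Mathematics Subject Classification:* Primary 49J52, 49J53; Secondary 90C31

## 1. Introduction

First-order optimality conditions for a parameterized problem can be written in terms of subgradients in the decision variable. The sensitivity of their solutions is then governed by generalized derivatives of a set-valued mapping. We work with the proto-derivatives of Rockafellar [1].

For $\Gamma:\mathbb R^d\rightrightarrows\mathbb R^n$ and $z\in\Gamma(w)$, consider the sets $[\operatorname{gph}\Gamma-(w,z)]/t$. Their outer limit $T^+_\Gamma(w,z)$ consists of the limits of points chosen from these sets along some sequence $t_k\searrow0$. Their inner limit $T^-_\Gamma(w,z)$ consists of the points obtainable in this way along every such sequence. When the two agree, $\Gamma$ is *proto-differentiable* at $w$ for $z$, and the common limit is the graph of the *proto-derivative* $\Gamma'_{w,z}$.

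Let $f$ be an extended-real-valued function of $x=(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$. We write $\partial f(x)$ for its set of limiting proximal subgradients and $\partial_1f(x)$ for that of $f(\cdot,x_2)$ at $x_1$. The symbol $\nabla_1$ denotes differentiation in $x_1$, a star denotes the transpose, and $\operatorname{proj}_1$ is the projection onto $\mathbb R^{n_1}$.

One calls $f$ *strongly amenable in $x_1$ at $\bar x_1$ with compatible parameterization in $x_2$ at $\bar x_2$* if $f=g\circ F$ near $\bar x=(\bar x_1,\bar x_2)$, where $F$ is a $C^2$ mapping into $\mathbb R^m$, $g$ is proper, lower semicontinuous and convex, $F(\bar x)\in\operatorname{dom}g$, and
$$
y\in N_{\operatorname{dom}g}(F(\bar x)),\quad \nabla_1F(\bar x)^*y=0\quad\Longrightarrow\quad y=0. \tag{1.1}
$$
The first result on $\partial_1 f$ for such functions is due to Levy and Rockafellar.

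**Theorem 1.1.** [2] *In this setting, let $g$ be piecewise linear-quadratic. Then for all $x$ near $\bar x$ and all $v_1\in\partial_1f(x)$, the mapping $\partial_1f$ is proto-differentiable at $x$ for $v_1$, and*
$$
\partial_1f(x)=\operatorname{proj}_1\partial f(x)=\nabla_1F(x)^*\partial g(F(x)), \tag{1.2}
$$
$$
(\partial_1f)'_{x,v_1}(\xi)=\bigcup\big\{\operatorname{proj}_1(\partial f)'_{x,v}(\xi)\ \big|\ v\in\partial f(x),\ \operatorname{proj}_1v=v_1\big\}. \tag{1.3}
$$

Poliquin and Rockafellar [3] enlarged the class of outer functions, using the following two notions.

**Definition 1.2.** A proper function $g$ is *piecewise-$C^2$* if $\operatorname{dom}g$ is a union of finitely many closed sets $D_i$, and $g$ agrees on $D_i$ with a function $g_i$ that is $C^2$ on an open set containing $D_i$. It has *polyhedral pieces* if the $D_i$ can be taken polyhedral.

**Definition 1.3.** A set $D$ has a *regular $C^2$ constraint representation* at $\bar u\in D$ if near $\bar u$ it is given by
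$$
h_j(u)\le0\quad(1\le j\le q),\qquad h_j(u)=0\quad(q<j\le r),
$$
where the $h_j$ are $C^2$, vanish at $\bar u$, and satisfy the Mangasarian–Fromovitz condition there: $\sum_j\mu_j\nabla h_j(\bar u)=0$ with $\mu_1,\dots,\mu_q\ge0$ forces $\mu=0$.

Theorem 1.4 of [3] states that the conclusions of Theorem 1.1 hold for piecewise-$C^2$ functions $g$ provided that

(a) $\operatorname{dom}g$ has a regular $C^2$ constraint representation at $F(\bar x)$;

(b) $\partial f$ is proto-differentiable at $\bar x$ for every $v\in\partial f(\bar x)$.

It also states that (a) and (b) hold when $g$ has polyhedral pieces. For (b), this rests on the second-order epi-derivative theory of Azé and Poliquin [4] and on Poliquin's extension of Attouch's theorem [5]. For finite convex piecewise-$C^2$ functions with general pieces, a related result is that of Mifflin, Qi and Sun [6]. They show that the gradient of the Moreau envelope is piecewise smooth under a constraint qualification on the pieces.

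The proof in [3] modifies a sequence of multipliers repeatedly, by induction on the number of unbounded difference quotients. It is written at $\bar x$. To repeat it at a nearby point $x$ one needs (b) at $x$, which is not among the hypotheses. We prove the theorem, nearby points included, in the following stronger form.

**Theorem 1.4.** *Let $f=g\circ F$ be strongly amenable in $x_1$ at $\bar x_1$ with compatible parameterization in $x_2$ at $\bar x_2$. Suppose that $g$ is piecewise-$C^2$ and that* (a) *holds, as it does whenever $g$ has polyhedral pieces. Then for all $x$ near $\bar x$:*

(i) *$\partial f$ is proto-differentiable at $x$ for every $v\in\partial f(x)$;*

(ii) *$\partial_1f$ is proto-differentiable at $x$ for every $v_1\in\partial_1f(x)$, and* (1.2) *and* (1.3) *hold.*

The proof uses the fact that the multipliers range over finitely many polyhedral sets. A linear image of a polyhedral cone is closed, and this lets us choose a derivative for the multipliers in one step (Proposition 2.3). That step replaces the induction in [3], and Corollary 2.4 then gives the projection formula wherever $\partial f$ is proto-differentiable. The same proposition leaves only finitely many possible cluster points for certain continuous paths of difference quotients. These paths must therefore converge, which gives (i). No epi-derivatives are used.

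Several ingredients come from earlier work. The formula in Proposition 2.1, the multiplier coordinates and their boundedness, and the plan of lifting tangents from $\partial_1f$ to $\partial f$ are from [3], which builds on [2]; we prove all that we need of them. Benko [7] develops a general theory of such liftings, including their link with polyhedrality. Our paths come from Minty's parameterization [8], in the local form used in [9]. The use of a finite, connected cluster set is familiar from the study of continuous selections of smooth functions; see [10] for that subject.

## 2. Development of the Proof

Besides elementary convex analysis [11], we use two standard first-order rules.

* *Chain rule* [12, Thm. 10.6]. Let $G$ be $C^1$, let $g$ be proper, lower semicontinuous and convex, and let $G(x)\in\operatorname{dom}g$. If no nonzero $y\in N_{\operatorname{dom}g}(G(x))$ has $\nabla G(x)^*y=0$, then $\partial(g\circ G)(x)=\nabla G(x)^*\partial g(G(x))$.
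* *Normals to constraint sets* [12, Thm. 6.14]. If the Mangasarian–Fromovitz condition holds for the constraints active at a feasible point $u$, the normal cone at $u$ consists of the sums $\sum_j\mu_j\nabla h_j(u)$ with $\mu_j\ge0$ and $\mu_jh_j(u)=0$ for $j\le q$.

Throughout, the hypotheses of Theorem 1.4 are in force, $D=\operatorname{dom}g$ and $\bar u=F(\bar x)$.

**Proposition 2.1.** *The pieces of $g$ can be chosen so that*
$$
\partial g(u)=\operatorname{co}\{\nabla g_i(u)\mid u\in D_i\}+N_D(u)\quad\text{for all }u\in D. \tag{2.1}
$$

**Proof.** Let $O_i$ be the interior of $D_i$ relative to $\operatorname{aff}D$. The finitely many sets $D_i\setminus O_i$ are nowhere dense in $\operatorname{aff}D$, so $\bigcup_iO_i$ is dense in the convex set $D$. We may therefore replace each $D_i$ by $\operatorname{cl}O_i$.

For $u\in O_i$ and $u'\in D$, convexity gives $g(u')\ge g_i(u)+\langle\nabla g_i(u),u'-u\rangle$. By continuity this extends to all $u\in D_i$. Hence $\nabla g_i(u)\in\partial g(u)$ for $u\in D_i$, and "$\supset$" follows.

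Conversely, let $y\in\partial g(u)$ and $u'\in D$. Some piece $D_i$ contains $u+t_k(u'-u)$ for a sequence $t_k\searrow0$. It then contains $u$, and the subgradient inequality gives $\langle y,u'-u\rangle\le\langle\nabla g_i(u),u'-u\rangle$. So $y$ is a subgradient at $u$ of the sum of the indicator of $D$ and the finite convex function $\max\{\langle\nabla g_i(u),\cdot-u\rangle\mid u\in D_i\}$. The sum rule [11, Thm. 23.8] gives "$\subset$". □

Let $D_1,\dots,D_s$ be the pieces that contain $\bar u$. Choose an open neighborhood $X$ of $\bar x$ on which $f=g\circ F$. Take it so small that $F(X)$ misses the other pieces and lies in an open set where $g_1,\dots,g_s$ are defined and the representation in (a) is valid. For $\lambda=(\alpha,\mu)\in\mathbb R^s\times\mathbb R^r$ put
$$
\ell(u,\lambda)=\sum_{i=1}^s\alpha_ig_i(u)+\sum_{j=1}^r\mu_jh_j(u),\qquad L(x,\lambda)=\ell(F(x),\lambda).
$$
These functions are linear in $\lambda$ and $C^2$ in the first argument, to which all derivatives will refer. For $x\in X\cap\operatorname{dom}f$ define
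$$
\begin{aligned}
M(x)&=\{\mu\mid \mu_j\ge0\text{ and }\mu_jh_j(F(x))=0\text{ for }j\le q\},\\
\Lambda(x)&=\Big\{\alpha\ge0\ \Big|\ \sum_i\alpha_i=1,\ \alpha_i=0\text{ if }F(x)\notin D_i\Big\}\times M(x).
\end{aligned}
$$
The sets $\Lambda(x)$ are nonempty and polyhedral, and only finitely many different ones occur. Since the $D_i$ are closed and the $h_j$ continuous, $\Lambda(x')\subset\Lambda(x)$ for all $x'\in\operatorname{dom}f$ near $x$. The definitions also give
$$
L(x,\lambda)=f(x)\quad\text{for all }\lambda\in\Lambda(x). \tag{2.2}
$$

**Proposition 2.2.** *If $X$ is small enough, then* (1.2) *holds on $X$, and there is a constant $\kappa$ such that for all $x\in X\cap\operatorname{dom}f$,*
$$
|\lambda|\le\kappa\big(1+|\nabla_1L(x,\lambda)|\big)\quad\text{for all }\lambda\in\Lambda(x), \tag{2.3}
$$
$$
\partial g(F(x))=\nabla\ell(F(x),\Lambda(x)),\qquad \partial f(x)=\nabla L(x,\Lambda(x)). \tag{2.4}
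$$

**Proof.** If (2.3) failed for every $X$ and $\kappa$, there would be $x_k\to\bar x$ and $\lambda_k\in\Lambda(x_k)$ with $|\lambda_k|>k(1+|\nabla_1L(x_k,\lambda_k)|)$. A cluster point of $\lambda_k/|\lambda_k|$ has the form $(0,\mu)$ with $0\ne\mu\in M(\bar x)$. The vector $y=\sum_j\mu_j\nabla h_j(\bar u)\in N_D(\bar u)$ then satisfies $\nabla_1F(\bar x)^*y=0$. Thus $y=0$ by (1.1), and $\mu=0$ by (a), a contradiction.

Now let $x\in X\cap\operatorname{dom}f$, $\mu\in M(x)$ and $y=\sum_j\mu_j\nabla h_j(F(x))$. Suppose $\nabla_1F(x)^*y=0$. Adding positive multiples of $(0,\mu)$ to an element of $\Lambda(x)$ keeps it in $\Lambda(x)$ and leaves $\nabla_1L$ unchanged, so (2.3) forces $\mu=0$.

In particular the Mangasarian–Fromovitz condition holds at $F(x)$, so these vectors $y$ make up $N_D(F(x))$. It follows in turn that (1.1) holds at $x$. Formula (2.1) and the chain rule, applied to $f$ and to $f(\cdot,x_2)$, now give (2.4) and (1.2). Outside $\operatorname{dom}f$ all the sets in (1.2) are empty. □

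Fix such an $X$. The next proposition is the main step. It will be used once for $\partial_1f$ and once for $\partial f$.

**Proposition 2.3.** *Let $P$ be either $\operatorname{proj}_1$ or the identity on $\mathbb R^n$, and let $x\in X\cap\operatorname{dom}f$. Suppose that $t_k\searrow0$, $v_k\in\partial f(x_k)$ and*
$$
(x_k-x)/t_k\to\xi,\qquad (Pv_k-p)/t_k\to\zeta .
$$
*Then along a subsequence $\Lambda(x_k)$ is a fixed set $\Lambda\subset\Lambda(x)$, and there are $\lambda\in\Lambda$ and $\theta\in\mathbb R_+(\Lambda-\lambda)$ such that the vectors*
$$
v=\nabla L(x,\lambda),\qquad \eta=\nabla^2L(x,\lambda)\xi+\nabla L(x,\theta) \tag{2.5}
$$
*satisfy $Pv=p$, $P\eta=\zeta$, $v\in\partial f(x)$ and $(\xi,\eta)\in T^+_{\partial f}(x,v)$.*

**Proof.** Write $v_k=\nabla L(x_k,\lambda_k)$ with $\lambda_k\in\Lambda(x_k)$. The $\lambda_k$ are bounded by (2.3). Pass to a subsequence along which $\Lambda(x_k)=\Lambda\subset\Lambda(x)$ and $\lambda_k\to\lambda\in\Lambda$. Then $v=\nabla L(x,\lambda)$ lies in $\partial f(x)$, $Pv=p$, and
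$$
\frac{Pv_k-p}{t_k}=P\,\frac{\nabla L(x_k,\lambda_k)-\nabla L(x,\lambda_k)}{t_k}+P\,\nabla L\Big(x,\frac{\lambda_k-\lambda}{t_k}\Big).
$$
The first term on the right tends to $P\nabla^2L(x,\lambda)\xi$, so the second converges too. The second term lies in the image of the polyhedral cone $\mathbb R_+(\Lambda-\lambda)$ under the linear map $P\nabla L(x,\cdot)$. That image is closed, so the limit is $P\nabla L(x,\theta)$ for some $\theta$ in the cone. Thus $P\eta=\zeta$.

For large $k$ we have $\lambda+t_k\theta\in\Lambda=\Lambda(x_k)$. Therefore
$$
\partial f(x_k)\ni\nabla L(x_k,\lambda+t_k\theta)=v+t_k\eta+o(t_k),
$$
which shows that $(\xi,\eta)\in T^+_{\partial f}(x,v)$. □

**Corollary 2.4.** *Let $x\in X$ and $v_1\in\partial_1f(x)$. If $\partial f$ is proto-differentiable at $x$ for every $v\in\partial f(x)$, then $\partial_1f$ is proto-differentiable at $x$ for $v_1$ and* (1.3) *holds.*

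**Proof.** Let $E$ be the set of pairs $(\xi,\zeta)$ with $\zeta$ in the right side of (1.3). Projecting sequences by means of (1.2) gives $E\subset T^-_{\partial_1f}(x,v_1)$. By (1.2) and Proposition 2.3 with $P=\operatorname{proj}_1$ and $p=v_1$, we also have $T^+_{\partial_1f}(x,v_1)\subset E$. □

**Proof of Theorem 1.4.** We first check (a) for polyhedral pieces. In that case $D$ is the closed convex hull of finitely many polyhedral sets, so it is polyhedral [11, Thm. 19.6]. Describe it near $\bar u$ by independent affine equations for $\operatorname{aff}D$, together with affine inequalities that are active at $\bar u$ and strict at a point $u^\circ\in\operatorname{ri}D$. If $\sum_j\mu_j\nabla h_j=0$ with $\mu_1,\dots,\mu_q\ge0$, then $\sum_j\mu_jh_j\equiv0$. Evaluation at $u^\circ$ gives $\mu_1=\dots=\mu_q=0$, and independence gives $\mu=0$.

By Corollary 2.4, it remains to prove (i). Fix $x\in X$ and $v\in\partial f(x)$, and write $T^\pm=T^\pm_{\partial f}(x,v)$. Take a closed ball $B\subset X$ centered at $x$, and let
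$$
W=\{(x',v')\in\operatorname{gph}\partial f\mid x'\in B,\ |v'-v|\le1\}.
$$
By (2.3) and (2.4), each $(x',v')\in W$ has $v'=\nabla F(x')^*y$ for some $y\in\partial g(F(x'))$, with $y$ bounded uniformly over $W$. Since $f(x'')-f(x')\ge\langle y,F(x'')-F(x')\rangle$ and $F$ is $C^2$, there is $c\ge0$ such that
$$
f(x'')\ge f(x')+\langle v',x''-x'\rangle-\tfrac c2|x''-x'|^2\quad\text{for }(x',v')\in W,\ x''\in B. \tag{2.6}
$$
Choose $\rho\ge c+2$ larger than the operator norm of $\nabla^2L(x,\lambda)$ for every $\lambda\in\Lambda(x)$ with $\nabla L(x,\lambda)=v$. This is possible by (2.3). For two pairs in $W$, adding the two instances of (2.6) gives $\langle v''-v',x''-x'\rangle\ge-c|x''-x'|^2$. Hence
$$
|x''-x'|\le|\rho(x''-x')+v''-v'|\quad\text{for }(x',v'),(x'',v'')\in W. \tag{2.7}
$$

**Claim 2.5.** *For each $z\in\mathbb R^n$, only finitely many $(\xi,\eta)\in T^+$ satisfy $\rho\xi+\eta=z$.*

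**Proof of Claim 2.5.** Proposition 2.3, with $P$ the identity and $p=v$, assigns to each $(\xi,\eta)\in T^+$ a sequence $x_k$, a set $\Lambda$ and a representation (2.5). There are finitely many sets $\Lambda$, so it suffices to show that $\Lambda$ and $z$ determine the pair.

For $\delta\in\mathbb R_+(\Lambda-\Lambda)$, identity (2.2) shows that $L(\cdot,\delta)$ vanishes at $x$ and at every $x_k$. Taylor expansion to first and second order gives
$$
\langle\nabla L(x,\delta),\xi\rangle=0,\qquad\text{and}\qquad\langle\xi,\nabla^2L(x,\delta)\xi\rangle=0\ \text{ if }\nabla L(x,\delta)=0. \tag{2.8}
$$

Let $(\xi',\eta')$ be a second pair with the same $\Lambda$ and $z$, represented by $\lambda'$ and $\theta'$. Then (2.8) holds for $\xi'$ as well. Put $H=\nabla^2L(x,\lambda)$, $H'=\nabla^2L(x,\lambda')$ and $d=\xi-\xi'$. The first part of (2.8) makes $d$ orthogonal to $\nabla L(x,\theta)$ and $\nabla L(x,\theta')$, so
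$$
\begin{aligned}
-\rho|d|^2&=\langle\eta-\eta',d\rangle=\langle H\xi-H'\xi',d\rangle\\
&=\tfrac12\langle(H+H')d,d\rangle+\tfrac12\langle(H-H')\xi,\xi\rangle-\tfrac12\langle(H-H')\xi',\xi'\rangle .
\end{aligned}
$$
Since $\nabla L(x,\lambda-\lambda')=v-v=0$, the last two terms vanish by the second part of (2.8). Both $H$ and $H'$ have norm less than $\rho$. Hence $d=0$, and then $\eta=\eta'$. □

**Claim 2.6.** *For each $z\in\mathbb R^n$ there are pairs $(x_t,v_t)\in W$, defined for all small $t>0$, such that $\rho(x_t-x)+v_t-v=tz$ and $(x_t-x,v_t-v)/t$ converges as $t\searrow0$.*

**Proof of Claim 2.6.** Let $x_t$ minimize over $B$ the lower semicontinuous function
$$
x'\mapsto f(x')-\langle v+tz,x'-x\rangle+\tfrac\rho2|x'-x|^2 .
$$
Comparing with $x'=x$ and using (2.6), we get $\frac{\rho-c}2|x_t-x|^2\le t\langle z,x_t-x\rangle$. Hence $|x_t-x|\le t|z|$. For small $t$ the point $x_t$ is thus interior to $B$. So $v_t=v+tz-\rho(x_t-x)$ is a proximal subgradient of $f$ at $x_t$, and $(x_t,v_t)\in W$.

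By (2.7), $|x_t-x_{t'}|\le|t-t'|\,|z|$. The path $t\mapsto(x_t-x,v_t-v)/t$ is therefore continuous, and it is bounded. Its cluster set as $t\searrow0$ is a decreasing intersection of nonempty compact connected sets, so it is nonempty and connected. By Claim 2.5 it is finite. It is therefore a single point, and the path converges. □

To finish, let $(\xi,\eta)\in T^+$ be the limit of $(x^k-x,v^k-v)/t_k$, where $t_k\searrow0$ and $(x^k,v^k)\in\operatorname{gph}\partial f$. Apply Claim 2.6 with $z=\rho\xi+\eta$. For large $k$ we have $(x^k,v^k)\in W$, and (2.7) gives
$$
|x^k-x_{t_k}|\le|\rho(x^k-x)+v^k-v-t_kz|=o(t_k).
$$
The limit in Claim 2.6 thus has first component $\xi$, and its second component is $z-\rho\xi=\eta$. So $(\xi,\eta)\in T^-$. This proves (i), and with it the theorem. □
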